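# Stopping times and the cost of Markov programming

Claude

*Autonomous unpublished manuscript*

**Summary:** Stopping times trade work per iteration against contraction. It is shown that in the worst case this trade gains only a constant factor, or a logarithmic one when there are few decisions. Up to that factor, standard successive approximation is optimal among all monotone procedures of polynomial cost for discounted Markov decision problems.

## 0. Introduction.

We study discounted Markov decision problems with $N$ states, $K$ decisions per state and discount factor $\beta$. One step of standard successive approximation (value iteration) compares $NK$ linear expressions, and $n$ steps reduce the error by the factor $\beta^n$. A reduction by the factor $\varepsilon$ therefore costs about $NK(1-\beta)^{-1}\log(1/\varepsilon)$ operations.

Wessels [1] attached a monotone contraction $U_\tau$ to every nonzero stopping time $\tau$. His construction and its extensions ([2], [3]) cover the accelerations of Hastings [4] and Reetz [5]. The same idea underlies planning with options [6]. Stopping later improves the contraction radius, but makes $U_\tau$ harder to evaluate, and Wessels asked which stopping times are easy to use. Behind this lies the question whether a suitable stopping time can always buy more contraction than it costs.

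We answer this question for all procedures composed of piecewise smooth monotone operations. Any amount of precomputation on the transition probabilities is free. For every $c$ we construct sparse transition laws on which, for every $\beta$, a procedure of cost $s\le N^c$ has contraction radius at least
$$\beta^{\,C\lceil s/(NK)\rceil}$$
(theorem 3.1). Here $C$ is a constant if $K$ is a power of $N$, and $C=O(\log N)$ if $K=2$. The standard procedure attains $\beta^{s/(NK)}$. So the whole product of model size, horizon and $\log(1/\varepsilon)$ is necessary, even when the horizon is an arbitrarily high power of $N$.

Two further theorems relax the assumptions. For programs of maxima and nonnegative sums it suffices that they approximate the optimal value (theorem 4.1). Choosing the updates adaptively, even with knowledge of the optimal decisions, gains at most a factor $N^{o(1)}$ (theorem 4.2).

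The closest earlier lower bounds are of three kinds.

- Bounds for methods built on the standard operator ([7], [8], [9]). Those in [8], [9] allow extrapolation with coefficients of either sign. They count applications of that one operator, and concern fewer steps than there are states.
- Bounds for fixed schedules of edge relaxations in shortest path problems ([10], [11]).
- Bounds for tropical circuits and monotone networks solving combinatorial problems ([12], [13], [14]). The method of [14] uses the size of linear programming formulations, which is only $NK$ in our case.

A restriction such as monotonicity is necessary, since interior point methods depend only logarithmically on the horizon [15].

Our main tool is an adversary who walks from the output of a program to its inputs while keeping an assertion false. This device comes from proof complexity ([16], [17]). Making wide assertions expensive by giving each state many copies is akin to lifting [18], which has been used to prove that small monotone circuits may need very large depth [19]. The new ingredients are the reduction of monotone procedures to stopping times in section 1, and the adversary's strategy in section 2, which is accurate up to a constant factor.

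## 1. Stopping times and monotone procedures.

The state space $S=\{1,\dots,N\}$, the transition probabilities $p^k_{ij}$ and $\beta\in(0,1)$ are fixed. The rewards $r=(r_i^k)$ and a vector $v\in\mathbb R^N$ are the *inputs*. The optimal value is $v^*(r)$, and $\|\cdot\|$ is the supremum norm.

**Definition 1.1.**

a. An *operation* is a continuous function of finitely many real arguments, given with a finite list of *branches*. A branch is a $C^1$ function with nonnegative partial derivatives. At every point the operation equals one of its branches.

b. A *program* is a finite sequence of operations, each applied to inputs and earlier results. Inputs and results are called *nodes*, and $N$ nodes $F_1,\dots,F_N$ are the outputs. The *cost* is the total number of branches.

c. A program is *max-linear* if each operation is the maximum of its branches and these are linear. We then omit nodes that do not lead to an output through positive coefficients.

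d. A program $F$ is a *procedure with radius* $\nu$ if
$$\|F(r,v)-v^*(r)\|\le\nu\,\|v-v^*(r)\|\qquad\text{for all } r,v .$$

A program may depend on $p$ and $\beta$ in any way. A nonnegative linear combination of any length costs 1. Minima and smoothed maxima are allowed.

**Examples.**

1.1. The standard operator $(Uv)(i)=\max_k\,(r_i^k+\beta\sum_jp_{ij}^kv(j))$ has cost $NK$ and radius $\beta$.

1.2. The procedures of [4], [5] are max-linear. So is $U_\tau$ for every bounded or transition memoryless $\tau$ ([1], theorem 3.2). Compositions and convex combinations of procedures are procedures, so any schedule fixed in advance is included.

1.3. Maximizing over all memoryless decision rules gives radius 0 at cost $NK^N$. Our results therefore need some bound on the cost.

**Definition 1.2.** A *form* is a linear function $a\cdot r+b\cdot v$ with $a,b\ge0$, written $(a,b)$. Its *balance* is the vector
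$$\partial(a,b)=\sum_{i,k}a_i^k\,(e_i-\beta p_i^k)+b ,$$
where $e_i$ is a unit vector and $p_i^k=(p_{ij}^k)_j$.

**Notations.** We write $|b|=\sum_jb_j$. For $u\in\mathbb R^N$, the rewards $r^u$ are $u_i-\beta p_i^k\cdot u$. Then
$$v^*(r^u)=u,\qquad a\cdot r^u+b\cdot u=\partial(a,b)\cdot u. \tag{1}$$
A form *follows* the memoryless rule $D$ if $a_i^k=0$ for $k\ne D(i)$.

The next lemma is the usual correspondence between occupation measures and randomized rules (cf. [20]).

**Lemma 1.1.** A form has balance $e_i$ if and only if it equals
$$E\Big(\sum_{n<\tau}\beta^n r_{x_n}^{k_n}+\beta^\tau v(x_\tau)\ \Big|\ x_0=i\Big) \tag{2}$$
for a randomized decision rule and a randomized stopping time $\tau$. If such a form follows $D$, it vanishes outside the states reachable from $i$ under $D$.

**Proof.** At $(r^u,u)$ the expression (2) telescopes to $u_i$, so its balance is $e_i$.

Conversely, put $\mu_j=b_j+\sum_ka_j^k$. In state $j$, stop with probability $b_j/\mu_j$ and take decision $k$ with probability $a_j^k/\mu_j$; stop if $\mu_j=0$. Let $P$ be the resulting substochastic matrix. The balance equation reads $\mu=e_i+\beta\mu P$. Its unique solution is the vector of discounted numbers of visits. Both assertions follow. ∎

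In a max-linear program every node is the maximum of finitely many forms. An input is its own form. The forms of an operation are obtained by substituting forms of the arguments in one of the branches. We call the program *balanced* if, for each $i$, all forms of $F_i$ have balance $e_i$.

**Theorem 1.1.** Every max-linear procedure is balanced, so each of its components is a maximum of expressions (2). In a balanced program all forms of one node have the same balance.

**Proof.** By (1), a form of $F_i$ satisfies $\partial(a,b)\cdot u\le F_i(r^u,u)=u_i$ for all $u$. Hence its balance is $e_i$. If the forms of an operation share one balance, so do those of any argument with a positive coefficient: vary the form of that argument and keep the others. ∎

So stopping times, randomized and chosen together with the decision rule, exhaust the max-linear procedures. General procedures have the same structure locally.

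A *selection* chooses one branch in each operation, and thereby turns each node into a $C^1$ function of the inputs. It is *active* at a point if there it gives every node its true value. (Such selections are also used in automatic differentiation [21].)

**Theorem 1.2.** Let $F$ be a procedure with radius $\nu$. There are a vector $u$ and vectors $\phi_g$, one for each node $g$, with the following properties.

a. Under every selection active at $(r^u,u)$, the differential of $g$ at that point is a form with balance $\phi_g$. For $g=F_i$ we have $\phi_g=e_i$.

b. For every memoryless $D$, one of these selections gives all outputs differentials $(a,b)$ that follow $D$ and satisfy $|b|\le\nu$.

**Proof.** a. Evaluate all nodes under all selections at $(r^u,u)$. This gives finitely many $C^1$ functions of $u$, among them the coordinates $u_i$. The set where two of them have equal values but different gradients is locally a hypersurface, so it has measure zero. Choose $u$ outside all these sets. By (1), the gradient in $u$ is the balance of the differential. Active selections give equal values, and hence equal balances. Finally, $F_i(r^u,u)=u_i$ gives $\phi_{F_i}=e_i$.

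b. Let $\chi_i^k=1$ if $k\ne D(i)$, and $0$ otherwise. For $\Gamma,\varepsilon>0$ take
$$r=r^u-\varepsilon\Gamma\chi,\qquad v=u-\varepsilon\mathbf 1 .$$
Then $v^*(r)=u$, so $F_i(r,v)\ge u_i-\nu\varepsilon$. Some selection is active at these points along a sequence $\varepsilon\downarrow0$. By continuity it is active at $(r^u,u)$, and its output differentials satisfy $\Gamma\,a\cdot\chi+|b|\le\nu$. Some selection occurs for arbitrarily large $\Gamma$. It has $a\cdot\chi=0$ and $|b|\le\nu$. ∎

## 2. Local assertions about a process with many time scales.

Let $R\ge3$ and $X=\{0,1,2,3\}^d$. We call the elements of $X$ *positions*. Consider the walk on $X$ that picks a coordinate and changes it to one of its three other values, chosen uniformly. The coordinate picked is at least $j$ with probability $R^{1-j}$ $(1\le j\le d)$. Let $Qf(x)$ be the expected change of $f$ in one step from $x$.

The *block* $B_h(x)$ of height $h$ $(0\le h\le d)$ consists of the positions that agree with $x$ in all coordinates above $h$. A block $B$ of height $h<d$ lies in one block $B^+$ of height $h+1$.

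**Definition 2.1.** A *profile on* $Z\subset X$ with *top* $t$ is a nonnegative function
$$f=t-\sum_B\Delta(B)\,1_B ,$$
the sum being over the blocks of height less than $d$. We require that $\Delta\ge0$, that $\Delta(B)=0$ if $B$ misses $Z$, and that
$$\Delta(B)\le R^h+\frac{\Delta(B^+)}{2R}\qquad\text{for $B$ of height } h\le d-2. \tag{3}$$
A block of height $h<d$ is *full* if $\Delta(B)\ge R^h$. The number of full blocks containing $x$ is $n(x)$.

The next lemma shows that a profile can be given positive drift on a small set without changing its values there.

**Lemma 2.1.** Let $f$ be a profile on $Z$ with top $t$.

a. If $t\le R^{d-1}$, then $Qf(x)\ge n(x)-|Z\setminus\{x\}|$ for all $x\in X$.

b. For $Y\subset Z$ there is a profile $f'\ge f$ on $Y$ with top $t$ and $f'=f$ on $Y$.

c. If $|Z|=w$ and $5w\le d$, there is a profile $f'\ge f$ on $Z$ with top at most $t+R^{20w}$, such that $f'(x)=f(x)$ and $n(x)\ge5w$ for all $x\in Z$.

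**Proof.** a. Since $f\ge0$, we have $\Delta(B)\le t\le R^{d-1}$. Downward induction with (3) gives $\Delta(B)\le2R^h$ at height $h$.

The walk leaves a block of height $h$ with probability $R^{-h}$. So the blocks containing $x$ contribute at least $n(x)$ to $Qf(x)$.

Any other block with $\Delta>0$ is some $B_h(z)$ with $z\in Z\setminus\{x\}$ and $h<j$, where $j$ is the highest coordinate in which $x$ and $z$ differ. The walk enters it from $x$ with probability at most $R^{1-j}/3$. For each $z$ the loss is therefore at most $\sum_{h<j}2R^h\cdot R^{1-j}/3\le1$.

b. Set $\Delta(B)=0$ for all blocks that miss $Y$. If $B^+$ misses $Y$ then so does $B$, so (3) is preserved.

c. Take $x\in Z$ with $n(x)<5w$, and write $B_h=B_h(x)$. A *side block at* $h$ $(1\le h\le d)$ is a block of height $h-1$ inside $B_h$ that meets $Z$ and differs from $B_{h-1}$. Call $h\in\{1,\dots,d-1\}$ *slow* if $B_{h-1}$ is full or there is a side block at $h$. Fewer than $6w$ heights are slow. Put $\rho_d=1$, $\rho_0=0$, and for $1\le h<d$
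$$\rho_h=\rho_{h+1}/(2R+1)\ \text{ if $h$ is slow},\qquad \rho_h=\rho_{h+1}\ \text{ otherwise.}$$
Now increase continuously

- $t$ at rate 1,
- $\Delta(B_h)$ at rate $\rho_{h+1}-\rho_h$ $(0\le h<d)$,
- $\Delta$ of each side block at $h$ at rate $\rho_h$,

until one more of the $B_h$ is full.

The function $f$ is constant at $x$ and on the side blocks, hence on $Z$. On the rest of $B_h\setminus B_{h-1}$ it grows at rate $\rho_h$.

We check (3) for the blocks of height $h-1$ inside $B_h$, $h<d$. If $h$ is slow, they grow at rate at most $\rho_h$, while $\Delta(B_h)$ grows at rate $2R\rho_h$. If $h$ is not slow, only $B_{h-1}$ can grow, and it does not pass $R^{h-1}$. No other block subject to (3) grows.

The lowest $B_h$ that is not full has $h<5w$, and either $h=0$ or $h$ is slow. So it grows at rate at least $(2R+1)^{-6w}\ge R^{-12w}$, and we stop within time $R^{17w}$. Full blocks stay full. Hence at most $5w^2\le R^{3w}$ repetitions suffice for all $x\in Z$. ∎

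We now build a decision process in which the position moves as this walk.

**Definition 2.2.** Let $\ell\ge1$. The $M=K^\ell$ words of $\ell$ decisions are called *names*. A *unit* consists of one *cluster* $C(x,\alpha)$ for each position $x$ and name $\alpha$.

A cluster has states $y_1,\dots,y_d$, of which $y_1$ is its *entry*. It also has one *switch* for each of the $3d$ positions $x'$ that differ from $x$ in one coordinate. The states of a switch are the words of length less than $\ell$.

- In $y_j$ the decision has no effect on the transition. If $j<d$, the process moves to $y_{j+1}$ with probability $1/R$. The remaining probability is divided equally over the empty words of the three switches that change coordinate $j$.
- In the switch for $x'$, the decision is appended to the current word. When this produces a name $\alpha'$, the process moves to the entry of $C(x',\alpha')$.

Each decision has at most four successors. A cluster has at most $d+3d\cdot2M/K$ states, so the number $N_0$ of states in a unit satisfies
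$$N_0\le 7d\,4^dM^2/K. \tag{4}$$
From one entry to the next there are at most $\kappa=d+\ell$ steps.

A *naming* $\sigma$ gives each position a name. Let $D_\sigma$ be a memoryless rule that spells $\sigma(x')$ in every switch for $x'$. Let $i_x$ be the entry of $C(x,\sigma(x))$, and let $S_\sigma$ be the set of states reachable from these entries under $D_\sigma$. Put $C_x=S_\sigma\cap C(x,\sigma(x))$. These sets partition $S_\sigma$. Let $P$ be the transition matrix of $D_\sigma$ on $S_\sigma$.

**Definition 2.3.** Fix $\sigma$. A *derivation* is a finite sequence of assertions $A_g$ about a function $W:S_\sigma\to[0,\infty)$. Each comes with a set $Y_g\subset X$, and depends only on the values of $W$ on the $C_x$ with $x\in Y_g$. Each is of one of two kinds.

a. An *axiom* follows from one inequality
$$W(y)\ge1+(PW)(y), \tag{5}$$
where $y$ and its successors lie in those $C_x$.

b. An *inference* follows from some earlier assertions (possibly none), its *premises*. Let $Z_g$ be the union of $Y_g$ and the sets $Y$ of the premises. The *price* of the inference is $\pi(|Z_g|)$, where
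$$\pi(0)=\pi(1)=0,\qquad\pi(2)=6,\qquad\pi(w)=R^{20w}\quad(w\ge3).$$

No $W$ satisfies all the inequalities (5). The next theorem says that a cheap derivation cannot even exclude moderate values of $W$. That $\pi(2)$ does not depend on $R$ is what will give a constant factor.

**Theorem 2.1.** Let a derivation have total price at most $T-6$, where $T\le R^{d-1}$. Suppose its last assertion has $Y=\{x_0\}$ and depends only on $W(i_{x_0})$. Then this assertion is true when $W(i_{x_0})=\kappa T$.

**Proof.** Suppose it is false.

We may assume that all $Y_g$ are nonempty. Indeed, an assertion with $Y_g=\emptyset$ does not depend on $W$, and true ones can be deleted. If a false one remains, end the derivation at the first such one. Its $Z_g$ is nonempty; take $x_0\in Z_g$ and put $Y_g=\{x_0\}$.

We maintain a set of *pinned* positions and a function $f=f_1+f_2$ on $X$. Here $f_1$ is a profile on the pinned set with top $t_1$. Further $f_2=t_2-\eta$, where $\eta\ge0$ vanishes off the pinned set. Initially nothing is pinned and all these quantities are 0. We shall ensure:

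(i) $f$ never decreases, and $f(x)$ is constant while $x$ is pinned;

(ii) $Qf(x)\ge1$ just after $x$ has been pinned;

(iii) $t_1+t_2\le T$, so that $f\le T$.

*The values of $W$.* Just after $x$ has been pinned, define $W$ on $C_x$ by
$$W(i_x)=\kappa\,(T-f(x)),\qquad W(y)=E_y\big[\tau+\kappa\,(T-f(x'))\big]\quad(y\ne i_x).$$
Here $\tau$ is the time at which the next entry is reached, and $x'$ is its position. These values are kept as long as $x$ is pinned. They are nonnegative by (iii).

Every inequality (5) that involves only pinned clusters then holds. At an entry this follows from (ii) and $\tau\le\kappa$. At the last state of a switch it follows from (i). At all other states it is an equality.

*The moves.* We change the pinned set in three ways.

- A *release* unpins some positions. It applies lemma 2.1b to $f_1$ and sets $\eta=0$ at these positions.
- A *narrow move* pins one new position $x$ when at most one position $z$ is pinned. It adds 6 to $t_2$, to $\eta(x)$ and to $\eta(z)$. If $\eta(z)\le6$ beforehand, then afterwards $Qf_2(x)\ge6-12/3=2$. Also $Qf_1(x)\ge-1$ by lemma 2.1a. So (ii) holds.
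- A *wide move* enlarges the pinned set to a set $Z$ of size $w\ge3$, and applies lemma 2.1c to $f_1$. If $\eta\le12$, then afterwards $Qf\ge5w-(w-1)-12\ge1$ on $Z$.

All three moves respect (i).

*The walk.* Pin $x_0$ by a narrow move. Then $W(i_{x_0})=\kappa T$, so the last assertion is false. Whenever we stand at a false assertion $A_g$, with $Y_g$ as the pinned set, we proceed as follows.

1. If $|Y_g|=1$, replace $A_g$ by the earliest false assertion with the same set $Y$.
2. A false assertion is not an axiom, so $A_g$ is an inference. If $Z_g\ne Y_g$, pin $Z_g$. Use a narrow move if $|Z_g|=2$, and a wide move otherwise.
3. Some premise is false. Go to it, and release the positions outside its set $Y$.

Each inference is visited at most once, and raises $t_1+t_2$ by at most its price. This gives (iii). A wide move has $R^{20w}\le T\le R^{d-1}$, so the condition $5w\le d$ of lemma 2.1c holds.

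It remains to bound $\eta$. Consider a period during which $z$ stays pinned. At its beginning $\eta(z)\le6$. Later $\eta(z)$ grows only in a narrow move made from an assertion with $Y=\{z\}$. By step 1 that assertion is the earliest false one with this set. The values of $W$ on $C_z$ do not change during the period, and the walk goes only to earlier assertions. So such a move happens at most once in the period. This gives both bounds on $\eta$ used above.

Thus the walk passes to earlier assertions forever, which is impossible. ∎

Suppose forms are built one after another from the inputs by nonnegative linear combinations. The *scope* of a combination is the union of the supports of the balances of its terms with positive coefficient. A node *contributes* if it leads to the last one through positive coefficients.

**Corollary 2.1.** Let the last form $(a,b)$ follow $D_\sigma$ and have balance $e_i$, where $i=i_{x_0}$. Then the scopes of the contributing combinations lie in $S_\sigma$. Give such a combination the price $\pi(w)$ if its scope meets $w$ clusters. If the total price is at most $T-6$ and $T\le R^{d-1}$, then
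$$|b|\ge\beta^{\kappa T}.$$

**Proof.** By lemma 1.1, $(a,b)$ vanishes outside $S_\sigma$. A contributing form $(a_g,b_g)$ is at most a multiple of $(a,b)$. So it also follows $D_\sigma$ and vanishes outside $S_\sigma$, and its balance is supported in $S_\sigma$.

Let $A_g$ be the assertion $\partial(a_g,b_g)\cdot\beta^W\le|b_g|$. Let $Y_g$ be the set of positions met by the support of this balance.

For an input $v(y)$ the assertion reads $\beta^{W(y)}\le1$, which is true. For a reward input at $y$ it reads $\beta^{W(y)}\le\beta\,(P\beta^W)(y)$, which follows from (5) by Jensen's inequality. For a combination it follows from the assertions of its terms. The last assertion is $\beta^{W(i)}\le|b|$. Apply theorem 2.1. ∎

## 3. Optimality of the standard procedure.

**Theorem 3.1.** There is an absolute constant $\gamma$ with the following property. Let $c\ge1$, $N\ge\gamma^c$ and $2\le K\le N^{1/3}$, and put
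$$C=\gamma^c\,\frac{\log N}{\log K}.$$
Then there is a transition law with $N$ states, $K$ decisions and at most four successors per decision such that, for every $\beta\in(0,1)$, every procedure of cost $s\le N^c$ has radius
$$\nu\ \ge\ \beta^{\,C\lceil s/(NK)\rceil}.$$

**Proof.** We may assume $s\ge1$, since a procedure without operations is the identity.

*The transition law.* Let $\ell$ be maximal with $M=K^\ell\le N^{1/3}$. Then $M>N^{1/6}$. Put $R=\lfloor M^{1/120}\rfloor$ and $d=\lceil3000c\rceil$. If $\gamma$ is large enough, then
$$R\ge\max\{3,N^{1/1440}\},\qquad R^{d-1}\ge N^{2c},\qquad N_0\le N/2 .$$
Take $L=\lfloor N/N_0\rfloor$ disjoint units, and make the remaining states absorbing. By (4), $LM^2\ge NK/(14d\,4^d)$. Put
$$T=6+\frac{200\,s}{LM^2}.$$
Since $d=O(c)$ and $\ell\le\log N/\log K$, a large enough $\gamma$ gives
$$T\le R^{d-1},\qquad\kappa T\le C\lceil s/(NK)\rceil. \tag{6}$$

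*The choice of a naming.* Take $u$ and the $\phi_g$ from theorem 1.2. Under an active selection, the differential of an operation is a nonnegative combination of the differentials of its arguments. The coefficients are the partial derivatives of the chosen branch at the true values of the arguments. So the scope of this combination depends only on the branch, and not on the rest of the selection.

Choose one of the units and a naming $\sigma$ of it, uniformly at random. A given scope that meets $w\ge1$ clusters lies in $S_\sigma$ with probability at most $M^{-w}/L$. For $w\ge3$,
$$\pi(w)\,M^{-w}\le M^{-5w/6}\le M^{-2}M^{-w/6}. \tag{7}$$
So $\pi(w)M^{-w}\le6M^{-2}$ for all $w$. The branches whose scope lies in $S_\sigma$ thus have expected total price at most $6s/(LM^2)$. Fix a unit and a naming for which this total is at most $T-6$.

*The bound.* Apply theorem 1.2b to $D_\sigma$, extended arbitrarily to all states. At an entry $i_{x_0}$ we obtain a differential $(a,b)$ that follows $D_\sigma$ and has $|b|\le\nu$. Corollary 2.1 gives $|b|\ge\beta^{\kappa T}$, and (6) completes the proof. ∎

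**Corollary 3.1.** For this transition law and every positive integer $n\le N^{c-2}$, the least cost of a procedure with radius $\beta^n$ lies between $NK(n/C-1)$ and $NKn$.

**Proof.** The procedure $U^n$ costs $NKn\le N^c$. Apply theorem 3.1 to a cheapest procedure. ∎

For fixed $c$ and $K\ge N^\delta$, with $\delta>0$ fixed, $C$ does not depend on $N$. Since the law is sparse, $U^n$ takes $O(NKn)$ ordinary arithmetic operations. So the bounds also match in that count.

**Remark.** Theorem 3.1 remains true if contraction is measured in the span seminorm and $F(r,v^*(r))=v^*(r)$ is required. To see this, perturb $r$ and $v$ only on the chosen unit in the proof of theorem 1.2b. By lemma 1.1, the outputs in another unit then have derivative zero. Hence extrapolation by constants, as in [22], does not help.

## 4. Approximate programs and adaptive schedules.

We first drop the requirements of a fixed point and of contraction. The exchange of forms in the following proof is familiar from monotone arithmetic and tropical circuits ([12], [13]).

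**Theorem 4.1.** Take the transition law of theorem 3.1. Let $G$ be a program with only the rewards as inputs and with $s$ operations, $1\le s\le N^c$. Let each operation be a maximum or a nonnegative linear combination of two nodes. If $\|G(r)-v^*(r)\|\le\varepsilon\|r\|$ for all $r$, then
$$\varepsilon\ \ge\ \frac{\beta^{\,C\lceil s/(NK)\rceil}}{44\,Ns}.$$

For comparison, $n$ standard steps from $v=0$ give $\varepsilon=\beta^n/(1-\beta)$.

**Proof.** We may assume $\varepsilon<\beta/4$. All forms have $b=0$, and we write them as $a$. If $a$ is a form of $G_i$, then $\partial a\cdot u\le G_i(r^u)\le u_i+2\varepsilon\|u\|$ for all $u$. So
$$\|\partial a-e_i\|_1\le2\varepsilon. \tag{8}$$
For each node $g$ fix one form $a_g^0$. List the support of $\partial a_g^0$ in order of decreasing absolute value. By (8), $G_i$ is not an input, and its list begins with $i$.

*The choice of a naming.* For one operation, take initial segments of its own list and of the lists of its two arguments, and consider the set of clusters they meet. At most $(w+1)^3$ sets of $w$ clusters arise in this way. Charge $\pi(w)$ for each one that consists of clusters $C(x,\sigma(x))$ of the chosen unit. By (7) and $M^{1/6}\ge3^{20}$, the expected charge for a random unit and naming is at most
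$$\frac1{LM^2}\Big(27\cdot6+\sum_{w\ge3}(w+1)^3M^{-w/6}\Big)\le\frac{200}{LM^2}.$$
Fix a unit and a naming for which the charges of all operations add up to at most $T-6$, with $T$ as in (6). Let $i=i_{x_0}$.

*The selected forms.* Let $\chi$ be 0 at the pairs $(y,D_\sigma(y))$ with $y\in S_\sigma$, and 1 at all other pairs. Take a selection that is active at $r=-\chi$. It gives each node $g$ a form $a_g$, and gives $G_i$ a form $a$. The optimal value at $i$ is 0, so $a\cdot\chi\le\varepsilon$.

Let $\Lambda_g$ be the total coefficient with which $g$ enters $G_i$ under this selection. Discard the nodes with $\Lambda_g=0$. Then $\Lambda_ga_g\le a$, so $\partial a_g$ has $\ell_1$-mass at most $2\varepsilon/\Lambda_g$ outside $S_\sigma$. Also $a+\Lambda_g(a_g^0-a_g)$ is a form of $G_i$, so (8) gives
$$\|\partial a_g-\partial a_g^0\|_1\le4\varepsilon/\Lambda_g .$$
Hence the entries of $\partial a_g^0$ outside $S_\sigma$ are at most $6\varepsilon/\Lambda_g$ in absolute value.

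Let $I_g$ be the longest initial segment of the list of $g$ that lies in $S_\sigma$, with two exceptions. We take $I_g=\{i\}$ for $g=G_i$, and $I_g=\emptyset$ for inputs with $\chi=1$. Let $\delta_g$ be the $\ell_1$-mass of $\partial a_g$ outside $I_g$. By the ordering of the lists, and by (8) for $G_i$, every operation has
$$\delta_g\le(6N+4)\varepsilon/\Lambda_g\le10N\varepsilon/\Lambda_g .$$

*The derivation.* For an input put $\theta_g=2\chi_g$. For an operation with $a_g=\sum\lambda_{g'}a_{g'}$ put $\theta_g=2\delta_g+\sum\lambda_{g'}\theta_{g'}$. Let $Y_g$ be the set of positions met by $I_g$, and let $A_g$ be the assertion
$$\sum_{y\in I_g}(\partial a_g)(y)\,\beta^{W(y)}+\delta_g\le\theta_g .$$
For inputs with $\chi=0$ this is an axiom. For the other inputs it is always true.

Let $\omega=\beta^W$ on $S_\sigma$ and $\omega=0$ elsewhere. The left side of $A_g$ lies between $\partial a_g\cdot\omega$ and $\partial a_g\cdot\omega+2\delta_g$. So the assertion of an operation follows from those of its selected arguments. The total price is at most the total charge.

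At $G_i$ we have $(\partial a)(i)\ge\frac12$ and
$$\theta=2\,a\cdot\chi+2\sum_{\text{operations}}\Lambda_g\delta_g\le22Ns\,\varepsilon .$$
Theorem 2.1 now gives $\frac12\beta^{\kappa T}\le22Ns\,\varepsilon$. ∎

Next we let the order of the computations depend on the data.

**Definition 4.1.** A *stock* is a finite set of balanced max-linear programs. An *update* chooses a program $F$ from the stock and a state $i$, evaluates $F_i(r,v)$, and replaces $v(i)$ by the result. In each operation it may use any branch instead of the largest. A *run* is a sequence of updates. Its *length* is the number of operations carried out.

Nothing is assumed about how the choices are made. Runs include prioritized sweeping [23], modified policy iteration, and planning with options that are prepared before the rewards are known. They also include the value oriented methods of [2] for the stopping times in the stock.

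**Theorem 4.2.** Fix $c\ge1$. For all large $N$ there is a transition law with $N$ states, two decisions and at most four successors per decision, with the following property. For every $\beta$ and every stock of total cost at most $N^c$, there are rewards and a starting vector $v_0\ne v^*$ such that every run of length $s\le N^c$ ends in a vector $v$ with
$$\|v-v^*\|\ge\beta^{\,C'\lceil s/N\rceil}\,\|v_0-v^*\|,\qquad C'=2^{O(\log^{2/3}N)}.$$

**Proof.** With $n=\log_2N$, put
$$\ell=\lceil n^{2/3}\rceil,\quad w=\lceil cn^{1/3}\rceil,\quad R=2^{\lceil n^{1/3}\rceil},\quad d=\lceil(c+1)n^{2/3}\rceil+1 .$$
Then $M^w\ge N^c$ and $R^{d-1}\ge N^{c+1}$, while $N_0$, $\kappa$ and $R^{20w}$ are $2^{O(n^{2/3})}$. Take $L=\lfloor N/N_0\rfloor$ units, and make the remaining states absorbing.

By theorem 1.1, every branch in the stock has a fixed scope. It keeps this scope in a run, because the form stored in $v(j)$ always has balance $e_j$.

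For a random naming of a given unit, the expected number of branches whose scope lies in $S_\sigma$ and meets more than $w$ clusters is at most $N^cM^{-w-1}<1$. In each unit fix a naming for which there is no such branch. Let $D$ be a memoryless rule that agrees in each unit with the corresponding $D_\sigma$.

Give reward 0 to the decisions of $D$ and reward $-\Gamma$ to all others. Then $v^*=0$. Start from $v_0=-\mathbf 1$. Runs of length at most $N^c$ produce only finitely many forms. Choose $\Gamma$ so large that each of them which does not follow $D$ has value below $-1$.

Consider a run of length $s\ge1$. In some unit the updates use at most $s/L$ operations. Let $i=i_{x_0}$ in this unit, and let $(a,b)$ be the final form of $v(i)$. If it does not follow $D$, the error at $i$ exceeds 1.

Otherwise the error at $i$ is $|b|$. Only updates in this unit contribute, and each contributing operation has price at most $R^{20w}$. Put $T=6+R^{20w}s/L$. For large $N$ we have $T\le R^{d-1}$, so corollary 2.1 gives $|b|\ge\beta^{\kappa T}$. Finally, $\kappa T\le C'\lceil s/N\rceil$. ∎

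**Conclusion.** Randomized stopping times generate all max-linear procedures, and locally all procedures in the sense of definition 1.1. They can be very useful on particular problems. In the worst case, and at polynomial cost, they do not improve the order of the work of the standard method, apart from a possible factor $\log N/\log K$. We do not know whether this factor can be removed, and we have not tried to make $\gamma$ small. The theorems do not apply to methods that subtract freely or compute new coefficients after seeing the rewards, such as linear programming or Howard's method with exact value determination.
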